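\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Cp}{\mathcal{C}_p}
\newcommand{\Cd}{\mathcal{C}_d}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{When Is Power Control with Head-of-Line Deadlines\\
Monotone over a Markov Channel?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transmitter empties a packet buffer over a wireless link whose interference
is a Markov chain with transition matrix $P$. Each packet is dropped after
$D\ge2$ failed attempts, and costs are charged for power, backlog and drops.
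For fixed interference, Master and Bambos proved that the optimal power is
non-decreasing in the backlog and monotone in the residual deadline. We extend
their theorem to fluctuating interference. Backlog monotonicity holds for all
costs and success probabilities if and only if $P^2=P$, and in that case
deadline monotonicity also holds at every recurrent channel state. For other
channels we assume a convex backlog cost and an initial condition that can be
checked from the one-packet problem. Backlog monotonicity then holds whenever
$(P-P^2)^+\sum_{t=0}^{D-2}P^t\le P$ entrywise. For irreducible invertible $P$,
this inequality is also necessary for such a guarantee. For two-state channels
with non-negative correlation it reduces to a scalar threshold, beyond which
monotonicity can fail at arbitrarily large backlogs even with linear costs.
Finally, under convexity and a quantitative initial condition, backlog
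monotonicity holds for every $I$-state channel that changes state with
probability at most $1/(10ID^2)$ per slot. The order $D^{-2}$ is best possible.
\end{abstract}

\section{Introduction}

A mobile device that streams stored media must save energy while keeping the
stream moving. One way to limit jitter is to give each packet a fixed number of
transmission attempts once it reaches the head-of-line (HOL) position. The
device then chooses its power from three pieces of information: the number of
packets left, the number of attempts left, and the state of the channel. If the
optimal power is monotone in the backlog, it can be stored as a list of
thresholds whose length does not grow with the size of the file.

Monotonicity is plausible because a longer queue makes delay more expensive.
On a channel with memory there is a competing effect. Delivering a packet
starts the deadline of the next one, and thereby selects the channel conditions
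that the next packet will face. A transmitter with more packets waiting may
prefer to let the current packet use up a period of high interference. This
paper gives conditions on the channel under which the first effect prevails.

\subsection{Related Work}

Our model is that of Master and Bambos \cite{MB}, which builds on
\cite{MBicc,MBacc}. They formulated it for Markov interference and analyzed the
case of fixed interference. Their main result \cite[Proposition~3]{MB} says that
the optimal power is then non-decreasing in the backlog, and that the sign of
one explicit number decides how it varies with the residual deadline. For
fluctuating interference they proposed heuristics and tested them by
simulation. We adopt their idea of rewriting the Bellman equation as the
iteration of an order-preserving map and applying Topkis's theorem
\cite{Topkis}.

Without HOL deadlines, monotonicity in the backlog is well understood. Stidham
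and Weber \cite{SW} and George and Harrison \cite{GH} proved it for service rate
control with non-decreasing holding costs. Kumar et al.\ \cite{KLT} treated
Markov-modulated arrivals with convex holding costs. Ngo and Krishnamurthy
\cite{NK} and Ding et al.\ \cite{DSK} obtained monotone transmission policies
over Markov fading channels from submodularity and discrete convexity. These
results do not address the interaction between a per-packet deadline and the
memory of the channel.

Giovanidis et al.\ \cite{GWB} included a retransmission counter in the state,
but they controlled dropping and had no channel state. Sayedana and Mahajan
\cite{SM} showed that monotonicity can fail in a different model, with energy
harvesting. We know of no earlier extension of \cite[Proposition~3]{MB} to
fluctuating interference.

\subsection{Contributions}

We first find the channels on which the backlog result of \cite{MB} holds with
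no further assumptions. They are exactly those with an idempotent transition
matrix (Theorem~\ref{thm:idem}). For convex backlog costs satisfying an initial
condition, we then give 1) a matrix inequality that guarantees monotonicity and
is exact for irreducible invertible chains (Theorem~\ref{thm:convex}), 2) the
resulting threshold for two-state channels with non-negative correlation
(Theorem~\ref{thm:two}), and 3) a guarantee for all sufficiently slow channels,
whatever their transition graph (Theorem~\ref{thm:slow}). None of the
conditions depends on the size of the buffer.

The last two results show what ``slow'' has to mean. It is tempting to treat
the interference as fixed once its coherence time is long compared with the
deadline $D$. For a guarantee of backlog monotonicity the correct scale is
$D^2$.

\subsection{Paper Outline}

Section~\ref{sec:model} states the model. Section~\ref{sec:reform} rewrites the
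Bellman equation in terms of an effective backlog cost and treats the
dependence on the deadline. Section~\ref{sec:results} proves the main theorems,
Section~\ref{sec:examples} applies them to particular channels, and
Section~\ref{sec:conclusions} concludes.

\section{System Model and Optimal Control}\label{sec:model}

Functions of the channel state are column vectors and distributions are row
vectors. Inequalities, positive parts $x^+$ and negative parts $x^-=(-x)^+$ are
entrywise. We write $\one$ for the all-ones vector and $\Id$ for the identity
matrix.

\subsection{Channel, Dynamics and Costs}

The interference is a Markov chain on $\{1,\dots,I\}$ with transition matrix
$P$, and it is unaffected by the transmitter. In each slot the transmitter
observes the state $i$ and picks a power $p$ from a finite set
$\Pcal\subset\Rbb_{\ge0}$. The HOL packet is delivered with probability
$s(p,i)$, which is non-decreasing in $p$. Given $p$ and $i$, the outcome is
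independent of the past and of the future interference. After $D$ failures the
packet is dropped. A delivery or a drop brings up the next packet with $D$
attempts. There are no arrivals. We take $D\ge2$, since for $D=1$ the optimal
power does not depend on the backlog.

A slot with backlog $b\ge1$ and power $p$ costs $c_b+\Cp(p)$, where $c_b$ and
$\Cp(p)$ are non-negative and non-decreasing. A drop costs $\Cd\ge0$. For given
$P$ and $D$, an \emph{instance} is a choice of $\Pcal$, $s$, $(c_b)_{b\ge1}$,
$\Cp$ and $\Cd$. We write
\[
\Delta_b=c_{b+1}-c_b,\qquad \underline c=\Cp(\min\Pcal),\qquad
\Omega=(D-1)(c_1+\underline c)+\Cd,\qquad \eps=\max_i(1-P_{ii}).
\]
The backlog cost is \emph{convex} if $\Delta_b$ is non-decreasing.

\subsection{Optimal Control Formulation}

Let $\Jcal_{b,d}(i)$ be the least expected total cost with $b$ packets, $d$
attempts left for the HOL packet, and interference $i$. Put $V_b=\Jcal_{b,D}$,
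$V_0=0$ and $\Jcal_{b,0}=\Cd\one+V_{b-1}$. For $1\le d\le D$ the Bellman
equation is
\begin{equation}\label{eq:bellman}
\Jcal_{b,d}(i)=c_b+\min_{p\in\Pcal}\Big\{\Cp(p)+s(p,i)(PV_{b-1})(i)
+(1-s(p,i))(P\Jcal_{b,d-1})(i)\Big\}.
\end{equation}
As in \cite{MB}, the optimal power $\mu(b,d,i)$ is the smallest minimizer. We
call $\mu$ \emph{backlog-monotone} if $\mu(b+1,d,i)\ge\mu(b,d,i)$ for all
$b\ge1$, $d$ and $i$. Let
\[
\phi(i)=\min_{p\in\Pcal}\{\Cp(p)-s(p,i)\Cd\}.
\]
The theorem of \cite{MB} concerns $I=1$. It states that $\mu$ is
backlog-monotone, non-decreasing in $d$ if $c_b+\phi\ge0$, and non-increasing
in $d$ if $c_b+\phi\le0$.

\section{An Effective Backlog Cost}\label{sec:reform}

In this section $P$ is arbitrary. We show that the packets behind the HOL packet
affect its transmission only through one vector, which takes the place of the
number $c_b$.

\begin{definition}
For $b\ge1$ and $1\le d\le D+1$, the \emph{stake} $x_{b,d}$ and the
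\emph{effective backlog cost} $h_b$ are
\[
x_{b,d}=P(\Jcal_{b,d-1}-V_{b-1}),\qquad h_b=c_b\one+(P^2-P)V_{b-1}.
\]
We put $u_b=h_{b+1}-h_b$ and $f_b=h_b+P\phi$. For $z\in\Rbb$ let
\[
F_j(z)=\min_{p\in\Pcal}\{\Cp(p)+(1-s(p,j))z\},
\]
and let $g_j(z)$ be the smallest minimizer. For $x\in\Rbb^I$, the vector $F(x)$
has entries $F_j(x(j))$.
\end{definition}

The expression being minimized is submodular in $(z,p)$. Topkis's theorem
\cite{Topkis} says that the smallest minimizer of such a function over a finite
set of reals is non-decreasing in $z$, so $g_j$ is non-decreasing.

Each $F_j$ is concave and piecewise linear, with right derivative
$F_j'\in[0,1]$. Let $Q(x,y)$ be the diagonal matrix with entries
$\int_0^1F_j'((1-t)x(j)+ty(j))\,dt$. Then
\begin{equation}\label{eq:secant}
F(y)-F(x)=Q(x,y)(y-x),\qquad 0\le Q(x,y)\le\Id,
\end{equation}
and $Q(x,y)$ is non-increasing in both $x$ and $y$.

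\begin{proposition}\label{prop:rec}
We have $\mu(b,d,i)=g_i(x_{b,d}(i))$ and
\begin{align}
x_{b,1}&=\Cd\one, & x_{b,d+1}&=h_b+PF(x_{b,d}),\label{eq:x}\\
h_1&=c_1\one, & h_{b+1}&=\Delta_b\one+Ph_b+(P^2-P)F(x_{b,D}).\label{eq:h}
\end{align}
\end{proposition}

\begin{proof}
Taking $(PV_{b-1})(i)$ out of the minimum in \eqref{eq:bellman} gives the
formula for $\mu$ and
\[
\Jcal_{b,d}=c_b\one+PV_{b-1}+F(x_{b,d}).
\]
Subtracting $V_{b-1}$ and multiplying by $P$ gives \eqref{eq:x}. Setting $d=D$
and multiplying by $P^2-P$ gives
$(P^2-P)V_b=P(h_b-c_b\one)+(P^2-P)F(x_{b,D})$, which is \eqref{eq:h}.
\end{proof}

We begin with the deadline. The sign test of \cite{MB} carries over with $f_b$
in place of $c_b+\phi$. Part (b) below covers mixed signs, using the two-state
case of the variation-diminishing property of totally positive matrices
\cite{Karlin}.

\begin{proposition}\label{prop:deadline}
Fix $b\ge1$.
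\begin{enumerate}
\item[(a)] Let $C$ be a set of channel states that the chain cannot leave, and
let $i\in C$. If $f_b\ge0$ on $C$, then $x_{b,d}(i)$ and $\mu(b,d,i)$ are
non-decreasing in $d$. If $f_b\le0$ on $C$, they are non-increasing in $d$.
\item[(b)] Suppose that $I=2$ and $P_{11}\ge P_{21}$. Then $d\mapsto\mu(b,d,i)$
is monotone in at least one channel state, and in the other it changes
direction at most once.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\delta_d=x_{b,d+1}-x_{b,d}$. Since $\phi=F(\Cd\one)-\Cd\one$, equations
\eqref{eq:secant} and \eqref{eq:x} give
\begin{equation}\label{eq:delta}
\delta_1=f_b,\qquad \delta_{d+1}=PQ(x_{b,d},x_{b,d+1})\delta_d.
\end{equation}
This recursion preserves a common weak sign on $C$, which proves (a).

For (b), we may assume by (a) and symmetry that $\delta_1(1)>0>\delta_1(2)$.
Whenever $\delta_d$ has these signs,
\[
\delta_{d+1}(1)-\delta_{d+1}(2)
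=(P_{11}-P_{21})\big(Q_{11}\delta_d(1)-Q_{22}\delta_d(2)\big)\ge0,
\]
where $Q$ is the diagonal matrix in \eqref{eq:delta}. So $\delta_{d+1}$ either
has the same signs as $\delta_d$ or has a common weak sign, which then
persists. Thus one coordinate never changes sign and the other changes sign at
most once. The claim follows because $g_i$ is non-decreasing.
\end{proof}

To study the backlog we need a recursion for $u_b$. Put
$Q_{b,d}=Q(x_{b,d},x_{b+1,d})$ and
\[
N_{b,1}=0,\qquad N_{b,d+1}=\Id+PQ_{b,d}N_{b,d}.
\]
By induction, $0\le N_{b,d}\le\sum_{t=0}^{d-2}P^t$.

\begin{proposition}\label{prop:incr}
We have $x_{b+1,d}-x_{b,d}=N_{b,d}u_b$. In particular, $u_b\ge0$ implies that
$\mu(b+1,d,i)\ge\mu(b,d,i)$ for all $d$ and $i$. Moreover,
\begin{equation}\label{eq:u}
u_{b+1}=(\Delta_{b+1}-\Delta_b)\one+L_bu_b,
\end{equation}
where
\begin{equation}\label{eq:L}
L_b=P+(P^2-P)Q_{b,D}N_{b,D}=\Id+(P-\Id)N_{b,D+1}.
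\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:secant} and \eqref{eq:x}, the vectors $y_d=x_{b+1,d}-x_{b,d}$
satisfy $y_1=0$ and $y_{d+1}=u_b+PQ_{b,d}y_d$. Hence $y_d=N_{b,d}u_b$.
Subtracting two consecutive cases of \eqref{eq:h} gives \eqref{eq:u} with the
first expression for $L_b$. The second follows from the definition of
$N_{b,D+1}$.
\end{proof}

The recursion starts from $u_1=\Delta_1\one+(P^2-P)V_1$. We call $u_1\ge0$ the
\emph{initial condition}. Checking it only requires solving the problem with
one packet, and the following bounds often make even that unnecessary.

\begin{proposition}\label{prop:init}
We have $\|u_1-\Delta_1\one\|_\infty\le\eps\Omega$ and
$u_1\ge(\Delta_1-\underline c-\max\{c_1,\Cd\})\one$.
\end{proposition}

\begin{proof}
One packet costs at least $c_1+\underline c$, and at most
$D(c_1+\underline c)+\Cd$ if the least power is used throughout. So the entries
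of $V_1$ differ by at most $\Omega$, and
$\|P(P-\Id)V_1\|_\infty\le\eps\Omega$.

For the second bound, \eqref{eq:x} and \eqref{eq:h} give
\[
u_1=(\Delta_1-c_1)\one+P\big(x_{1,D+1}-F(x_{1,D})\big).
\]
By \eqref{eq:x} we have $x_{1,D}\ge0$, so
$F(x_{1,D})\le x_{1,D}+\underline c\one$. Also $f_1\ge-(\Cd-c_1)^+\one$, and
the substochastic matrices in \eqref{eq:delta} preserve this lower bound. Thus
$x_{1,D+1}-x_{1,D}\ge-(\Cd-c_1)^+\one$, and the claim follows.
\end{proof}

For example, if $c_b=b$, $\underline c=0$ and $\Cd\le1$, then the initial
condition holds on every channel.

Our counterexamples will exhibit stakes in the wrong order. The next
proposition converts them into powers in the wrong order.

\begin{proposition}\label{prop:kink}
Take an instance with $\Cp(p)=p$ and a number $\xi>0$. There are instances
indexed by $\eta\in(0,1)$, with $\Cp(p)=p$ and the same $(c_b)$, $\Cd$ and
$\min\Pcal$, such that the following hold.
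\begin{enumerate}
\item[(a)] For all $b$ and $d$, $x^\eta_{b,d}\to x_{b,d}$ and $u_b^\eta\to u_b$
as $\eta\to0$.
\item[(b)] If $x_{b,d}(i)<\xi<x_{b',d'}(i)$, then
$\mu^\eta(b,d,i)<\mu^\eta(b',d',i)$ for all small $\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Pcal^\eta=\Pcal\cup(\Pcal+\eta\xi)$ and
\[
s^\eta(p,j)=\max\{(1-\eta)s(q,j)+\eta k:\ q\in\Pcal,\ k\in\{0,1\},\
q+k\eta\xi\le p\}.
\]
This is a probability and is non-decreasing in $p$. We have
\[
F_j^\eta(z)=\min_{q\in\Pcal}\{q+(1-(1-\eta)s(q,j))z\}-\eta(z-\xi)^+.
\]
For $z\ge0$ this follows by minimizing over $(q,k)$. For $z<0$ the least power
is optimal on both sides. Hence $F^\eta\to F$ locally uniformly, and (a)
follows from \eqref{eq:x} and \eqref{eq:h}.

For (b), take $\eta$ so small that the two stakes remain on opposite sides of
$\xi$. If one power were optimal at both, the concave function $F_i^\eta$ would
be affine between them. This is impossible, since it is the sum of two concave
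functions of which one has a corner at $\xi$. As $g_i^\eta$ is non-decreasing,
the inequality is strict.
\end{proof}

\section{Theoretical Results}\label{sec:results}

In outline, this section proves the following.
\begin{itemize}
\item Every instance is backlog-monotone exactly when $P^2=P$.
\item For convex backlog costs, the initial condition propagates to all
backlogs if an explicit matrix $H$ is non-negative.
\item For two-state channels with non-negative correlation, the sign of $H$ is
decided by one number.
\item For convex backlog costs and $\eps\le1/(10ID^2)$, a stronger initial
condition propagates even if $H$ has negative entries.
\end{itemize}

\subsection{Arbitrary Backlog Costs}

Both fixed interference and i.i.d.\ interference satisfy $P^2=P$. This identity
turns out to be what the theorem of \cite{MB} requires.

\begin{theorem}\label{thm:idem}
\begin{enumerate}
\item[(a)] If $P^2=P$, then $\mu$ is backlog-monotone in every instance. At
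each recurrent state $i$, it is non-decreasing in $d$ if $c_b+(P\phi)(i)\ge0$
and non-increasing in $d$ if $c_b+(P\phi)(i)\le0$.
\item[(b)] If $P^2\ne P$, there is an instance with $c_b=b$ and $\Cp(p)=p$ in
which $\mu(2,2,i)<\mu(1,2,i)$ for some $i$. If also $D\ge3$, there is an
instance with these costs in which
$\mu(1,2,i)>\max\{\mu(1,1,i),\mu(1,3,i)\}$ for some $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $h_b=c_b\one$, so $u_b\ge0$ and Proposition~\ref{prop:incr} applies.
Let $C$ be a recurrent class. Each row of $P$ indexed by $C$ is a stationary
distribution supported on $C$, so these rows coincide. Thus $f_b$ is constant
on $C$, and Proposition~\ref{prop:deadline}(a) applies.

(b) The rows of $P^2-P$ sum to zero, so this matrix has entries of both signs.
First choose $i,k$ with $(P^2-P)_{ik}<0$. Take $\Pcal=\{p_0\}$, $\Cd=0$ and
$s(p_0,j)=1-\frac12\Ind{j=k}$. Then $V_1(j)=1+p_0$ for $j\ne k$, while
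$V_1(k)\ge\frac32(1+p_0)$. Therefore
\[
x_{2,2}(i)-x_{1,2}(i)=u_1(i)\le1+\tfrac12(1+p_0)(P^2-P)_{ik},
\]
which is negative for large $p_0$. Since $x_{1,2}(i)=1+p_0>0$, some $\xi>0$
separates the two stakes, and Proposition~\ref{prop:kink} gives the first
instance.

Next choose $i,k$ and $\theta$ with $P_{ik}<\theta<(P^2)_{ik}$. Take
$\Pcal=\{0\}$, $s(0,j)=t\Ind{j=k}$ and $\Cd=1/(\theta t)$, where $0<t<1$. Then
$f_1(j)=1-P_{jk}/\theta$, and the diagonal matrix in \eqref{eq:delta} tends to
$\Id$ as $t\to0$. Hence
\[
x_{1,2}(i)-x_{1,1}(i)=1-P_{ik}/\theta>0,\qquad
x_{1,3}(i)-x_{1,2}(i)\to1-(P^2)_{ik}/\theta<0.
\]
Fix a small $t$ and apply Proposition~\ref{prop:kink} with $\xi$ between
$\max\{x_{1,1}(i),x_{1,3}(i)\}$ and $x_{1,2}(i)$.
\end{proof}

\subsection{Convex Backlog Costs}

Theorem~\ref{thm:idem}(b) shows that convexity alone does not help, because
monotonicity can already fail between the last two packets. We now ask when a
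failure can begin at a larger backlog. Define
\[
G=\sum_{t=0}^{D-2}P^t,\qquad H=P-(P-P^2)^+G.
\]

\begin{theorem}\label{thm:convex}
\begin{enumerate}
\item[(a)] If $H\ge0$, then every instance with convex backlog cost and
$u_1\ge0$ has $u_b\ge0$ for all $b$, and $\mu$ is backlog-monotone.
\item[(b)] Suppose that $H>0$. Let $\pi$ be the stationary distribution,
$\pi_*=\min_j\pi_j$ and $\omega=\min_{i,j}H_{ij}/\pi_j$. In every instance with
convex backlog cost and $\Delta_1>0$, whether or not $u_1\ge0$, we have
$\mu(b+1,d,i)\ge\mu(b,d,i)$ for all $d$, $i$ and
\[
b\ge1+\frac1\omega\ln\Big(1+\frac{\Omega}{\pi_*\Delta_1}\Big).
\]
\item[(c)] If $P$ is irreducible and invertible and $H$ has a negative entry,
there is an instance with affine backlog cost and $u_1>0$ in which $\mu$ is not
backlog-monotone.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Since $0\le Q_{b,D}N_{b,D}\le G$, equation \eqref{eq:L} gives $L_b\ge H\ge0$.
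By \eqref{eq:u} and convexity, $u_b\ge0$ implies $u_{b+1}\ge0$.

(b) As $P\ge H>0$, the distribution $\pi$ is unique and positive, and
$0<\omega\le1$. We have $\pi u_b=\Delta_b\ge\Delta_1$ and $\pi L_b=\pi$. The
matrix $R_b=L_b-\omega\one\pi$ is non-negative, and $\pi R_b=(1-\omega)\pi$. We
now use a Doeblin-type argument. By \eqref{eq:u},
\[
u_{b+1}\ge\omega\Delta_1\one-R_bu_b^-.
\]
Let $m_b=\pi u_b^-$. If $m_{b+1}>0$, summing this inequality against $\pi$ over
the negative entries of $u_{b+1}$ gives
$m_{b+1}\le(1-\omega)m_b-\omega\pi_*\Delta_1$. Equivalently,
\[
m_{b+1}+\pi_*\Delta_1\le(1-\omega)(m_b+\pi_*\Delta_1).
\]
By the proof of (a), $m_b>0$ implies $m_1,\dots,m_b>0$. Since $m_1\le\Omega$ by
Proposition~\ref{prop:init}, it also implies
$\pi_*\Delta_1<e^{-\omega(b-1)}(\Omega+\pi_*\Delta_1)$. Hence $u_b\ge0$ in the
stated range.

(c) Suppose that row $i$ of $H$ has a negative entry. Choose $u>0$ with
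$(Hu)(i)<0$ and $\pi u=1$, where $\pi$ is stationary. By irreducibility and
invertibility, the range of $P^2-P$ is $\{y:\pi y=0\}$. So
$u=\one-(P^2-P)w$ for some $w$, and by adding a constant we may take $w>0$. For
large $n$ set
\[
\sigma_j=\begin{cases}n^{-1/2}&\text{if }(P-P^2)_{ij}>0,\\
1&\text{otherwise,}\end{cases}
\qquad \theta_j=(D-1)n-\frac{w(j)}{\sigma_j}.
\]
Take $c_b=n+b-1$, $\Cp(p)=p$, $\Cd=0$,
$\Pcal=\{0,\sigma_1\theta_1,\dots,\sigma_I\theta_I\}$ and
$s(p,j)=\sigma_j\Ind{p\ge\sigma_j\theta_j}$. Then
$F_j(z)=z-\sigma_j(z-\theta_j)^+$.

Whenever $h_b=n\one+O(1)$, induction in \eqref{eq:x} shows that the stakes with
$d<D$ are at most $(D-2)n+O(1)$. They therefore lie below every $\theta_j$, and
$x_{b,D}=Gh_b$. For $b=1$ this gives $F(x_{1,D})=(D-1)n\one-w$, so $u_1=u$ by
\eqref{eq:h}. For $b=2$ it gives $x_{2,D}=(D-1)n\one+Gu$. Both $x_{1,D}(j)$ and
$x_{2,D}(j)$ exceed $\theta_j$, so
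\[
u_2=Pu+(P^2-P)\diag(1-\sigma_j)\,Gu.
\]
As $n\to\infty$ we get $u_2(i)\to(Hu)(i)<0$. Since $x_{b,2}=h_b$, it follows
that $0<x_{3,2}(i)<x_{2,2}(i)$ for large $n$. Proposition~\ref{prop:kink} gives
an instance with $\mu(3,2,i)<\mu(2,2,i)$ in which $u_1$ is still positive.
\end{proof}

For $D=2$ we have $H=\min\{P,P^2\}\ge0$, so part (a) covers every channel. For
larger $D$ we can still cover every channel in the regime $f_b\le0$, where the
transmitter raises its power as the deadline approaches.

\begin{proposition}\label{prop:harder}
Let $P$ be arbitrary. Suppose that the backlog cost is convex, that $u_1\ge0$,
and that $f_b\le0$ for all $b\le n$. Then $\mu(\cdot,d,i)$ is non-decreasing on
$\{1,\dots,n+1\}$ for all $d$ and $i$.
\end{proposition}

\begin{proof}
Let $b<n$. By Proposition~\ref{prop:deadline}(a), $x_{b,d}$ and $x_{b+1,d}$ are
non-increasing in $d$. So $Q_{b,d}$ is non-decreasing in $d$, and by induction
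so is $N_{b,d}$. Hence $L_b=P(N_{b,D+1}-Q_{b,D}N_{b,D})\ge0$, and \eqref{eq:u}
gives $u_1,\dots,u_n\ge0$.
\end{proof}

\subsection{The Two-State Channel}

Consider the two-state chain of the Gilbert model \cite{Gilbert}, with
$P_{12}=\alpha>0$ and $P_{21}=\beta>0$. Its stationary distribution is
$\pi=(\beta,\alpha)/(\alpha+\beta)$ and its one-step correlation is
$\lambda=1-\alpha-\beta$. Define
\[
\kappa=\lambda\max\{\pi_1,\pi_2\}\sum_{t=1}^{D-2}(1-\lambda^t).
\]

\begin{theorem}\label{thm:two}
Suppose that $\lambda\ge0$.
\begin{enumerate}
\item[(a)] If $\kappa\le1$ then $H\ge0$, and if $\kappa<1$ then $H>0$. Thus
parts (a) and (b) of Theorem~\ref{thm:convex} apply in the respective cases.
\item[(b)] If $\kappa>1$, then for every $n_0$ there is an instance with
$c_b=b$, $\Cp(p)=p$ and $\min\Pcal=\Cd=0$ in which $\mu(b+1,2,i)<\mu(b,2,i)$
for some $b\ge n_0$ and some $i$.
\end{enumerate}
\end{theorem}

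\begin{proof}
(a) We have $P^t=\one\pi+\lambda^t(\Id-\one\pi)$, and hence
\[
(P-P^2)^+=\lambda\diag(\alpha,\beta),\qquad
G_{12}=\pi_2\sum_{t=1}^{D-2}(1-\lambda^t),\qquad
\alpha G_{11}-\beta G_{12}=\pi_2(1-\lambda^{D-1}).
\]
With $\nu=\lambda(\pi_1+\pi_2\lambda^{D-1})\in[0,1)$, it follows that
\begin{equation}\label{eq:Hrow}
H_{11}=\beta(1-\lambda G_{12})+\nu,\qquad H_{12}=\alpha(1-\lambda G_{12}).
\end{equation}
The second row is obtained by exchanging the states. Since
$\kappa=\lambda\max\{G_{12},G_{21}\}$, this proves (a).

(b) Label the states so that $\kappa=\lambda G_{12}$. Let
$L=P+(P^2-P)\diag(1,0)\,G$ and $v_m=L^m\one$. Then $\pi v_m=1$, and the first
row of $L$ is that of $H$. By \eqref{eq:Hrow},
\[
v_{m+1}(1)=\nu v_m(1)-(\kappa-1)(1-\lambda).
\]
So $v_m(1)\le1$ for all $m$, and we can fix $M$ with $v_M(1)<0$. Since
$\pi v_m=1$, we also have $v_m(2)\ge1$. Therefore
\begin{equation}\label{eq:Gv}
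(Gv_m)(2)=\sum_{t=0}^{D-2}\big(1+\lambda^t(v_m(2)-1)\big)>0.
\end{equation}

For a large integer $n\ge n_0$, take $\Pcal=\{0,(D-1)n\}$. Let
$s((D-1)n,2)=1$, and let $s$ vanish otherwise. Then $F_1(z)=z$ and
$F_2(z)=\min\{z,(D-1)n\}$. Induction in \eqref{eq:x} and \eqref{eq:h} gives
$x_{b,d}=(d-1)b\one$ for $b\le n$ and $d\le D$, and $h_b=b\one$ for $b\le n+1$.
We claim that
\begin{equation}\label{eq:claim}
h_{n+m}=n\one+\sum_{l=0}^{m-1}v_l,\qquad 0\le m\le M+1.
\end{equation}
This holds for $m=0$ and $m=1$. Suppose it holds for some $m$, and put $b=n+m$.
The stakes with $d<D$ are then at most $(D-2)n+O(1)$, so $F$ leaves them
unchanged and $x_{b,D}=Gh_b$. By \eqref{eq:Gv}, $x_{b,D}(2)\ge(D-1)n$, and so
\[
F(x_{b,D})=\diag(1,0)\,Gh_b+(0,(D-1)n)^\top.
\]
If \eqref{eq:claim} holds for both $m$ and $m+1$, then \eqref{eq:h} gives
$u_{n+m+1}=Lu_{n+m}=v_{m+1}$. This proves the claim by induction.

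Finally, $x_{b,2}=h_b$ and $u_{n+M}(1)=v_M(1)<0$. Thus
$0<x_{b+1,2}(1)<x_{b,2}(1)$ at $b=n+M$, and Proposition~\ref{prop:kink}
completes the proof.
\end{proof}

The instances in part (b) satisfy the initial condition, by
Proposition~\ref{prop:init}. They all have $\Delta_1=1$ and $\Omega=D-1$. So no
bound like that of Theorem~\ref{thm:convex}(b) can hold when $\kappa>1$.

\subsection{Slow Fading}

Fading is commonly modeled by a chain that moves only between adjacent levels
\cite{WM}. For such a chain $H$ can have negative entries however slow the
fading is, so Theorem~\ref{thm:convex}(a) is not enough. We will show that
products of the matrices $L_b$ still map nearly constant vectors to positive
ones. The proof uses an additional fact: as long as the stakes increase with
$b$, the matrices $N_{b,D+1}$ decrease.

\begin{proposition}\label{prop:product}
Suppose that $\eps\le1/(10ID^2)$ and
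$\sum_{t=0}^{D-1}P^t\ge N_1\ge\dots\ge N_n\ge\Id$. Let $v_1>0$ satisfy
$\max_jv_1(j)\le7\min_jv_1(j)$, and let $v_{m+1}=v_m+(P-\Id)N_mv_m$. Then
$v_m>0$ for all $m\le n+1$.
\end{proposition}

\begin{proof}
Let $A$ be $P$ with its diagonal set to zero, and let $B_l=AN_l$. Then
$B_1\ge\dots\ge B_n\ge A$. Put
\[
a=\eps D,\qquad \gamma=\frac{7a}{4},\qquad T=3ID,\qquad
\rho=\Big(\frac{1+a}{1-\gamma}\Big)^T.
\]
The row sums of $B_l$ are at most $a$. We have $a\le1/20$ and $aT\le3/10$.
Thus $-\ln(1-\gamma)\le\gamma/(1-\gamma)\le2a$ and $\rho\le e^{9/10}<5/2$.

We prove by induction on $m$ that
\begin{equation}\label{eq:harnack}
v_m>0\qquad\text{and}\qquad Av_m\le v_m/D.
\end{equation}
Assume this for all $l<m$. For each such $l$ we have $Pv_l\le(1+1/D)v_l$, so
\[
0\le N_lv_l\le\sum_{t=0}^{D-1}(1+1/D)^tv_l\le(e-1)Dv_l\le\tfrac74Dv_l.
\]
Since $P-\Id=A-\diag(1-P_{jj})$, it follows that
\begin{equation}\label{eq:sandwich}
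(1-\gamma)(\Id+B_l)v_l\le v_{l+1}\le(\Id+B_l)v_l,\qquad l<m.
\end{equation}
In particular $v_m>0$. If $m\le T$, then \eqref{eq:sandwich} shows that the
entries of $v_m$ are within a factor $7\rho$ of one another. Hence
$Av_m\le7\rho\eps v_m\le v_m/D$.

Now let $m>T$ and $W=\{m-T,\dots,m-1\}$. For
$S=\{l_1>\dots>l_k\}\subseteq W$ put $B_S=B_{l_1}\cdots B_{l_k}$, with
$B_\emptyset=\Id$. Let
\[
E_k=\sum_{S\subseteq W,\ |S|=k}B_S,\qquad
\Pi=(\Id+B_{m-1})\cdots(\Id+B_{m-T})=\sum_{k=0}^TE_k.
\]
We need two inequalities:
\begin{align}
\Pi&\le(1+a)^T\sum_{k=0}^{I-1}E_k,\label{eq:erase}\\
(T-k)AE_k&\le(k+1)E_{k+1}\qquad(0\le k<T).\label{eq:insert}
\end{align}

We prove \eqref{eq:erase} by the last-exit decomposition that underlies loop
erasure \cite{Lawler}. An entry of $\Pi$ is a sum over weighted paths of $T$
steps. At the step labeled $l$, a path either rests, with weight $1$, or moves
from $j$ to $j'$, with weight $(B_l)_{jj'}$. Here $j'=j$ is allowed. Mark the
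step following the last visit to the starting state. Then mark the step
following the last visit to the state just reached, and continue to the end of
the path. Each marked step is a move to a state different from those already
treated, so at most $I-1$ steps are marked. Each stretch before, between or
after the marked steps ends where it began. Now fix the marked steps and their
endpoints. The total weight of all choices for a stretch of $r$ steps is at
most a diagonal entry of a product of $r$ matrices $\Id+B_l$, which is at most
$(1+a)^r$. Summing over the marked steps and their endpoints gives
\eqref{eq:erase}.

For \eqref{eq:insert}, take $S=\{l_1>\dots>l_k\}$ and $l\in W\setminus S$, and
write $S\cup\{l\}=\{l_1'>\dots>l_{k+1}'\}$. We have $A\le B_{l_1'}$, and
$B_{l_r}\le B_{l'_{r+1}}$ because $l'_{r+1}\le l_r$. Hence
$AB_S\le B_{S\cup\{l\}}$. Summing over all pairs $(S,l)$ gives
\eqref{eq:insert}.

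Let $w=v_{m-T}$. By \eqref{eq:sandwich},
$(1-\gamma)^T\Pi w\le v_m\le\Pi w$. Combining this with \eqref{eq:erase} and
\eqref{eq:insert},
\[
Av_m\le(1+a)^T\sum_{k=0}^{I-1}\frac{k+1}{T-k}E_{k+1}w
\le\frac{I(1+a)^T}{T-I}\,\Pi w\le\frac{\rho}{3D-1}\,v_m.
\]
As $D\ge2$, we have $3D-1\ge5D/2$. This proves \eqref{eq:harnack}.
\end{proof}

\begin{theorem}\label{thm:slow}
Let $P$ be any transition matrix on $I$ states with $\eps\le1/(10ID^2)$. Then
every instance with convex backlog cost and $\eps\Omega\le\frac34\Delta_1$ has
$u_b\ge0$ for all $b$, and $\mu$ is backlog-monotone.

The order $D^{-2}$ is best possible. For each $r>2$ and all large $D$, there
are a two-state channel with $\eps=r/D^2$ and an instance with $c_b=b$ and
$\eps\Omega\le\frac34\Delta_1$ in which $\mu$ is not backlog-monotone.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:init},
$\frac14\Delta_1\one\le u_1\le\frac74\Delta_1\one$. Suppose that
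$u_1,\dots,u_n\ge0$. By Proposition~\ref{prop:incr},
$x_{1,d}\le\dots\le x_{n+1,d}$ for every $d$. Hence
$Q_{1,d}\ge\dots\ge Q_{n,d}$, and induction on $d$ gives
$N_{1,D+1}\ge\dots\ge N_{n,D+1}\ge\Id$. By \eqref{eq:u},
\[
u_{n+1}=L_n\cdots L_1u_1
+\sum_{l=1}^n(\Delta_{l+1}-\Delta_l)\,L_n\cdots L_{l+1}\one,
\]
where an empty product is $\Id$. Use the second expression in \eqref{eq:L}, and
apply Proposition~\ref{prop:product} to each product. It shows that
$L_n\cdots L_{l+1}\one>0$, and that $L_n\cdots L_1u_1>0$ unless $u_1=0$. By
convexity $u_{n+1}\ge0$, which completes the induction.

For the second statement take $\alpha=\beta=r/D^2$. As $D\to\infty$ we have
$1-\lambda^t=(1+o(1))\,2rt/D^2$ uniformly in $1\le t\le D$, so
$\kappa\to r/2>1$. The instances of Theorem~\ref{thm:two}(b) have $\Delta_1=1$
and $\eps\Omega=r(D-1)/D^2\to0$.
\end{proof}

\section{Illustrative Cases}\label{sec:examples}

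Whenever $u_b\ge0$ for all $b$, the vector $f_b=h_b+P\phi$ is non-decreasing in
$b$. The backlogs with $f_b\le0$ then form an initial interval, on which the
power is non-increasing in $d$. Those with $f_b\ge0$ form a final interval, on
which it is non-decreasing in $d$. Either interval may be empty. If
$\Cd\le c_1$, then $f_1\ge0$ and $\mu$ is non-decreasing in both $b$ and $d$.

\paragraph{A simulated channel.}
The slow fading experiment in \cite[Section~5.1]{MB} has $D=5$,
$\alpha=\beta=0.1$, $c_b=b$, $\Cd=1$, $\Cp(p)=Kp$ and $\min\Pcal=0.1$. Here
$\kappa=0.4192$ and $\eps\Omega=0.5+0.04K$. For $K\le12.5$,
Proposition~\ref{prop:init} and Theorem~\ref{thm:two}(a) show that the optimal
power is non-decreasing in both $b$ and $d$, for every buffer size and every
success probability function. For larger $K$, any failure of backlog
monotonicity is confined to the last $O(\log K)$ packets.

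\paragraph{Short deadlines.}
Let $\alpha=\beta\le1/2$. The maxima of $\lambda(1-\lambda^t)$ on $[0,1]$ for
$t=1,\dots,4$ sum to less than $2$. So $\kappa<1$ for every such channel when
$D\le6$. This fails at $D=7$, where $\alpha=\beta=1/6$ gives
$\kappa=793/729>1$.

\paragraph{Long deadlines.}
Let $\alpha=\beta=3/D^2$ with $D$ large. A packet sees the interference change
with probability at most $3/D$. Nevertheless $\kappa>1$, so monotonicity can
fail at arbitrarily large backlogs.

\section{Conclusions}\label{sec:conclusions}

The backlog monotonicity proved in \cite{MB} for fixed interference holds in
every instance precisely when $P^2=P$. With a convex backlog cost and the
stated initial conditions, it extends to all channels with $H\ge0$ and to all
channels with $\eps\le1/(10ID^2)$. The first condition is exact for irreducible
invertible chains, and the second has the optimal order in $D$. We do not know
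whether its factor $I$ is necessary. We have also not treated packet arrivals,
for which the recursion over the backlog in Proposition~\ref{prop:rec} is no
longer available.

\end{document}
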